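\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{Duality for Integral Reproducing Kernel Banach Spaces\\ through Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shallow neural networks of infinite width form an integral Reproducing Kernel Banach space (RKBS). Spek, Heeringa, Schwenninger and Brune proved that this space is isometrically the dual of a space of functions of the weights. Their proof rests on the theorems of Hahn--Banach, Riesz and Fubini, together with the duality between subspaces and quotients. We give a short proof which needs none of these. A functional assigns a label to every data point. We fit a network to the labels by least squares, and a single inequality shows that the residual is zero. The other ingredients are Riemann sums and Helly's selection principle, whose proof is included. The adjoint pair of RKBS and strong duality for risk minimisation follow in a few lines.
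\end{abstract}

\section{Introduction}
A kernel $\varphi(x,w)$ of data $x$ and weights $w$ can be integrated in either variable. Integrating over the weights gives the space $\F$ of networks of infinite width, normed by the smallest total variation of a representing measure. Integrating over the data gives a space $\G$ of functions of the weights, with the supremum norm. The main theorem of \citet[Theorem 15]{spek} states that
\[\G^*\cong\F\]
isometrically. It is the basis of their primal-dual description of neural networks.

Their proof builds a pairing from product measures and Fubini's theorem, and checks that it does not depend on the representing measures. It then identifies the annihilator of $\G$ with the null space of the map from measures to networks. The conclusion comes from the Riesz representation theorem and the formula $Y^*\cong Z^*/Y^\perp$ for a subspace $Y\subseteq Z$, which is a form of the Hahn--Banach theorem \citep[Chapter 4]{rudin}. The central step, producing a measure of the right norm from a functional, takes place inside these last two citations.

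In this paper, we carry out that step directly. Given $\ell\in\G^*$ of norm one, take the labels $f(x)=\ell(\varphi(x,\cdot))$ and let $\hat f$ be their best least squares fit in the unit ball of $\F$. The residual $r=f-\hat f$ satisfies
\[(r,f)\ \leq\ \sup_w\big|(r,\varphi(\cdot,w))\big|\ \leq\ (r,\hat f).\]
The first inequality holds because $\|\ell\|=1$, and the second because no single neuron improves the fit. Subtracting the two ends gives $(r,r)\leq0$, so $f=\hat f$.

This computation takes the place of the extension theorem, the representation theorem, the quotient space and the annihilator. The isomorphism $\ell\mapsto f$ involves no choice of representatives, so there is no well-definedness to check. We keep the hypotheses of the original theorem, and we also obtain that the infimum defining the norm of $\F$ is attained.

\subsection{Research Context}
RKBS were studied for machine learning by \citet{zhang}, and we use the notion of an adjoint pair from \citet{lin}. The space $\F$ appears in \citet{bach} and, as an RKBS, in \citet{bartolucci}. After \citet{spek}, the pairing was extended to bounded measurable kernels by \citet{heeringa}, again through Fubini's theorem, and to vector-valued functions by \citet{dummer}. The latter also show that the functions $\varphi(x,\cdot)$ span a dense subspace of the adjoint space.

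The ingredients of our argument are classical. Finding a measure with prescribed integrals and bounded variation is the moment problem of \citet{riesz} and \citet{helly}, whose solutions predate the Hahn--Banach theorem. Identifying a functional with its values on point evaluations is the usual linearisation of a function space, see \citet{kruse}. The use of a nearest point is borrowed from the textbook proof of separation in Hilbert space.

The closest arguments in the neural network literature concern variation norms. \citet{kurkova1998} and \citet{kurkova2012} estimate and characterise these norms by separation in Hilbert space. \citet[Lemma 3]{siegel} combine simple functions with compactness of measures to describe the closed symmetric convex hull of a compact dictionary by integrals. Our contribution is to arrange these ideas into a direct proof of the duality theorem.

\subsection{Overview}
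Section~\ref{sec:rkbs} introduces the two spaces and recalls the selection principle. Section~\ref{sec:pairing} contains the proof of the duality theorem, which consists of Lemma~\ref{lem:riemann} and Theorem~\ref{thm:main}, and deduces the adjoint pair. Section~\ref{sec:erm} applies the same residual to empirical risk minimisation (ERM).

\subsection{Notation}
Throughout, $X\subseteq\R^d$ and $\Omega\subseteq\R^D$ are non-empty closed sets, and $\varphi\in C_0(X\times\Omega)$ is real-valued, continuous and vanishes at infinity. In particular, $\varphi$ is bounded and uniformly continuous. We put $\varphi_x:=\varphi(x,\cdot)$ and $\varphi_w:=\varphi(\cdot,w)$.

The finite signed Borel measures on $X$ and $\Omega$ form the spaces $\M(X)$ and $\M(\Omega)$. All such measures are Radon. We write $\|\mu\|$ for the total variation norm, $\delta_w$ for a point measure, and $\langle\mu,h\rangle:=\int h\,d\mu$. For a probability measure $\nu$ on $X$, the inner product and norm of $L^2(\nu)$ are $(\cdot,\cdot)$ and $\|\cdot\|_2$, and $r\nu$ is the measure with density $r$.

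\section{Reproducing Kernel Banach Spaces}
\label{sec:rkbs}
In this section, we fix the objects in the theorem and state the compactness property which guarantees that a best fit exists.

\subsection{Integral RKBS and Adjoint Pairs}
For $\mu\in\M(\Omega)$ and $\rho\in\M(X)$, let
\begin{equation}
(A\mu)(x):=\int_\Omega\varphi(x,w)\,d\mu(w),\qquad (A^*\rho)(w):=\int_X\varphi(x,w)\,d\rho(x).
\end{equation}
The two spaces of \citet{spek} are
\begin{equation}
\begin{aligned}
\F=\F(X,\Omega)&:=\{A\mu \mid \mu\in\M(\Omega)\}, & \|f\|_\F&:=\inf_{A\mu=f}\|\mu\|,\\
\G=\G(\Omega,X)&:=\{A^*\rho \mid \rho\in\M(X)\}, & \|g\|_\G&:=\|g\|_\infty.
\end{aligned}
\end{equation}
Note that $\varphi_w=A\delta_w\in\F$ and $\varphi_x=A^*\delta_x\in\G$. The inclusion $\G\subseteq C_0(\Omega)$ is part of Lemma~\ref{lem:riemann}.

\begin{definition}\citep{lin}
An RKBS is a Banach space of functions whose point evaluations are bounded. Let $\mathcal{B}$ be an RKBS on $X$, and let $\mathcal{B}^\#$ be an RKBS on $\Omega$ which is isomorphically embedded in $\mathcal{B}^*$. They form an adjoint pair with reproducing kernel $K:X\times\Omega\to\R$ if $K(x,\cdot)\in\mathcal{B}^\#$, $K(\cdot,w)\in\mathcal{B}$ and
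\[f(x)=\langle f,K(x,\cdot)\rangle,\qquad g(w)=\langle K(\cdot,w),g\rangle\]
for all $x\in X$, $w\in\Omega$, $f\in\mathcal{B}$ and $g\in\mathcal{B}^\#$.
\end{definition}

\begin{remark}
Although \citet{spek} call $\G$ a Banach space, it need not be complete. Take $X=\Omega=\{1,2,\dots\}$, with $\varphi(i,i)=2^{-i}$ and $\varphi=0$ off the diagonal. Then $\G=\{g\mid\sum_j2^j|g(j)|<\infty\}$ is a proper dense subspace of $c_0$. This does not affect the duality theorem, because $\G$ and its uniform closure $\overline{\G}$ have the same dual. For the adjoint pair we use $\overline{\G}$.
\end{remark}

\subsection{Selection of Measures}
The following principle is standard, see \citet{helly} and \citet[Chapter 5]{kallenberg}. It is sometimes deduced from the Riesz representation theorem. To show that we do not rely on that theorem indirectly, we recall a proof which needs only a diagonal sequence and Lebesgue measure.

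\begin{lemma}[Helly Selection]\label{lem:helly}
For every bounded sequence $(\mu_n)$ in $\M(\Omega)$, there are a subsequence and a $\mu\in\M(\Omega)$ with $\|\mu\|\leq\liminf\|\mu_n\|$ such that $\langle\mu_n,h\rangle\to\langle\mu,h\rangle$ along the subsequence for all $h\in C_0(\Omega)$.
\end{lemma}
\textit{Proof.} Pass to a subsequence along which the lower limit is a limit. By treating positive and negative parts in turn, we may assume that $\mu_n\geq0$ and $\|\mu_n\|\to M$. Partition the compact metrisable space $\Omega\cup\{\infty\}$ into finitely many non-empty Borel cells of diameter at most $1/k$, with level $k+1$ refining level $k$. Pick a point $w_Q$ in each cell $Q$. Along a diagonal subsequence, $\mu_n(Q)$ has a limit $m(Q)$ for every cell.

Since $m$ is additive under refinement, we can partition $[0,M)$ at each level into half-open intervals $I_Q$ of length $m(Q)$, nested in the same way as the cells. Let $\gamma_k:=w_Q$ on $I_Q$, for $Q$ of level $k$. These maps converge uniformly to a Borel map $\gamma$. Let $\mu$ be the image of Lebesgue measure under $\gamma$, restricted to $\Omega$, so that $\|\mu\|\leq M$. For $h\in C_0(\Omega)$, extended by $h(\infty)=0$, we have
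\[\sum_{Q\text{ of level }k}h(w_Q)\,\mu_n(Q)\ \longrightarrow\ \int_0^Mh(\gamma_k(t))\,dt\qquad(n\to\infty).\]
By uniform continuity of $h$, as $k\to\infty$ the left side tends to $\langle\mu_n,h\rangle$ uniformly in $n$, and the right side tends to $\langle\mu,h\rangle$. \qed

Taking $h=\varphi_x$ shows that $A\mu_n\to A\mu$ pointwise along this subsequence. The functions $A\mu_n$ are uniformly bounded, so they also converge in $L^2(\nu)$ for every probability measure $\nu$ on $X$.

\section{Duality and Adjoints by Least Squares}
In this section, we identify a functional $\ell\in\G^*$ with its labels, that is, with the function
\begin{equation}
(T\ell)(x):=\ell(\varphi_x),\qquad x\in X.
\end{equation}
Every $\mu\in\M(\Omega)$ gives a functional $\ell_\mu(g):=\langle\mu,g\rangle$ on $\G$. Directly from the definitions,
\begin{equation}\label{eq:easy}
T\ell_\mu=A\mu,\qquad\|\ell_\mu\|\leq\|\mu\|.
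\end{equation}

\subsection{Duality Pairing}
\label{sec:pairing}
First, Riemann sums show that a functional is determined by its labels.

\begin{lemma}[Riemann Sums]\label{lem:riemann}
We have $\G\subseteq C_0(\Omega)$. For every $\ell\in\G^*$, the function $T\ell$ is bounded and continuous, and
\begin{equation}\label{eq:riemann}
\ell(A^*\rho)=\langle\rho,T\ell\rangle\qquad\text{for all }\rho\in\M(X).
\end{equation}
\end{lemma}
\textit{Proof.} The map $x\mapsto\varphi_x$ into $C_0(\Omega)$ is bounded and uniformly continuous, and tends to zero at infinity. Hence $T\ell$ is bounded and continuous. Moreover, given $\varepsilon>0$, we can partition $X$ into finitely many Borel sets $X_i$, with points $x_i\in X_i$, such that $\|\varphi_x-\varphi_{x_i}\|_\infty\leq\varepsilon$ on $X_i$: cut the part inside a large ball into small pieces, and keep the rest as one piece. The sum $s:=\sum_i\rho(X_i)\varphi_{x_i}$ lies in $\G\cap C_0(\Omega)$, and
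\[\|A^*\rho-s\|_\infty\leq\varepsilon\|\rho\|,\qquad|\langle\rho,T\ell\rangle-\ell(s)|\leq\varepsilon\|\ell\|\|\rho\|.\]
Letting $\varepsilon\to0$ gives $A^*\rho\in C_0(\Omega)$ and \eqref{eq:riemann}. \qed

Next, we show that the labels can be fitted exactly by a measure whose norm is that of the functional.

\begin{theorem}[Duality]\label{thm:main}
The map $T$ is an isometric isomorphism from $\G^*(\Omega,X)$ onto $\F(X,\Omega)$. For every $f\in\F(X,\Omega)$, the infimum defining $\|f\|_\F$ is attained.
\end{theorem}
\textit{Proof.} The map $T$ is linear, and it is injective by \eqref{eq:riemann}. By \eqref{eq:easy}, its range contains $\F$, and $A\mu=T\ell$ forces $\ell=\ell_\mu$ and thus $\|\ell\|\leq\|\mu\|$. So it suffices to find, for each $\ell\in\G^*$, a measure $\mu$ with $A\mu=T\ell$ and $\|\mu\|\leq\|\ell\|$. By scaling, assume that $\|\ell\|=1$, and put $f:=T\ell$.

Take a sequence $(x_i)_{i\geq1}$ dense in $X$ and let $\nu:=\sum_i2^{-i}\delta_{x_i}$. By Lemma~\ref{lem:helly}, there is a $\mu$ which minimises $\|f-A\mu\|_2$ subject to $\|\mu\|\leq1$. Define
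\[r:=f-A\mu,\qquad g:=A^*(r\nu)\in\G,\qquad\text{so that}\quad g(w)=(r,\varphi_w).\]
For $w\in\Omega$ and $0\leq t\leq1$, the measures $(1-t)\mu\pm t\delta_w$ are also admissible. Hence
\[\|r-t(\pm\varphi_w-A\mu)\|_2^2\geq\|r\|_2^2,\]
and the derivative at $t=0$ gives $\pm g(w)\leq(r,A\mu)$. Together with \eqref{eq:riemann}, this yields
\begin{equation}
(r,f)=\ell(g)\leq\|g\|_\infty\leq(r,A\mu).
\end{equation}
Therefore $(r,r)\leq0$. The continuous function $r$ thus vanishes at every $x_i$, and so $f=A\mu$ on $X$. \qed

The pairing and the reproducing kernel can now be read off from $T$. For $f\in\F$ and $g\in\overline{\G}$, set $\langle f,g\rangle:=(T^{-1}f)(g)$, where $T^{-1}f$ is extended to $\overline{\G}$ by continuity.

\begin{corollary}
The pairing satisfies $|\langle f,g\rangle|\leq\|f\|_\F\|g\|_\infty$ and
\begin{equation}\label{eq:pairing}
\langle A\mu,A^*\rho\rangle=\langle\mu,A^*\rho\rangle=\langle\rho,A\mu\rangle
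\end{equation}
for all $\mu\in\M(\Omega)$ and $\rho\in\M(X)$. With this pairing, $\F$ and $\overline{\G}$ are an adjoint pair of RKBS whose reproducing kernel is $\varphi$.
\end{corollary}
\textit{Proof.} The bound holds because $T$ is an isometry, and \eqref{eq:pairing} follows from $T^{-1}A\mu=\ell_\mu$ and \eqref{eq:riemann}. The definition of $T$ gives $\langle f,\varphi_x\rangle=f(x)$, and $\varphi_w=A\delta_w$ gives $\langle\varphi_w,g\rangle=g(w)$. In particular, point evaluations are bounded on both spaces. Both are complete, $\F$ because it is a dual space. Finally, $\|\varphi_w\|_\F\leq1$ implies
\[\|g\|_\infty=\sup_w|\langle\varphi_w,g\rangle|\leq\sup_{\|f\|_\F\leq1}|\langle f,g\rangle|\leq\|g\|_\infty,\]
so $\overline{\G}$ embeds isometrically in $\F^*$. \qed

By \eqref{eq:pairing}, the pairing is the double integral of $\varphi$, taken in either order. It is therefore the pairing of \citet[Lemma 14]{spek}, and $T$ gives the same identification as theirs.

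\begin{remark}\label{rem:contains}
The results which we have avoided are not incidental to the theorem. Let $Y$ be any subspace of $C_0(\Omega)$, and let $(h_n)$ be dense in its unit ball. For $X=\{1,2,\dots\}$ and $\varphi(n,w)=h_n(w)/n$, we get $\overline{\G}=\overline{Y}$. Theorem~\ref{thm:main} then says that every bounded functional on $Y$ is integration against a measure of the same norm. This is the Riesz representation theorem together with norm-preserving extension in $C_0(\Omega)$. The least squares argument thus proves the statement which the original proof cites.
\end{remark}

\subsection{Dual Formulation of ERM}
\label{sec:erm}
\citet[Theorem 18]{spek} obtain strong duality for ERM from Fenchel's duality theorem. Here too, the residual can be used instead. This is the familiar optimality condition for regularisation over measures, see \citet{bredies}.

Let $\nu$ be any probability measure on $X$ and let $y\in L^2(\nu)$. Put $J(f):=\frac12\|f-y\|_2^2$ and $R(\mu):=\|\mu\|$, with conjugates
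\[J^*(\rho):=\sup_{f\in\F}\big(\langle\rho,f\rangle-J(f)\big),\qquad R^*(g):=\sup_{\mu\in\M(\Omega)}\big(\langle\mu,g\rangle-R(\mu)\big).\]

\begin{theorem}
Both extrema below are attained, and
\begin{equation}
\min_{\mu\in\M(\Omega)}\big(J(A\mu)+R(\mu)\big)=\max_{\rho\in\M(X)}\big(-J^*(-\rho)-R^*(A^*\rho)\big).
\end{equation}
If $\mu$ is a minimiser, then $\rho=(y-A\mu)\nu$ is a maximiser.
\end{theorem}
\textit{Proof.} For all $\mu$ and $\rho$, the definitions give
\begin{equation}\label{eq:weak}
-J^*(-\rho)\leq J(A\mu)+\langle\rho,A\mu\rangle,\qquad-R^*(A^*\rho)\leq R(\mu)-\langle\mu,A^*\rho\rangle.
\end{equation}
The two pairings cancel in the sum by \eqref{eq:pairing}, so it suffices to find $\mu$ and $\rho$ for which both are equalities.

A minimising sequence is bounded, so Lemma~\ref{lem:helly} provides a minimiser $\mu$. Let $r:=y-A\mu$ and $\rho:=r\nu$. For every $f\in\F$,
\[J(f)+\langle\rho,f\rangle=J(A\mu)+\langle\rho,A\mu\rangle+\tfrac12\|f-A\mu\|_2^2,\]
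which gives equality on the left of \eqref{eq:weak}. For any $\mu'\in\M(\Omega)$, compare $\mu$ with $(1-t)\mu+t\mu'$, use the convexity of $R$, and let $t\downarrow0$. This gives
\[\langle\mu'-\mu,A^*\rho\rangle=(r,A\mu'-A\mu)\leq R(\mu')-R(\mu),\]
and hence equality on the right of \eqref{eq:weak}. \qed

\section{Conclusion and Discussion}
We have proved the duality $\G^*\cong\F$ with one Riemann sum and one least squares problem. The only compactness needed is that which makes the best fit exist. The reason for the duality is visible in the proof: the residual of a fit is a measure on the data, and so it defines an element of $\G$. Testing the functional on this one element shows that the fit is exact.

We used that $\varphi$ vanishes at infinity, both for the finite Riemann sums and to pass to the limit in Lemma~\ref{lem:helly}. This is the setting of \citet{spek}. We make no claim about the more general kernels of \citet{heeringa} or the vector-valued spaces of \citet{dummer}.

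\end{document}
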